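\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\title{Escaping Saddle Points Without Fixed Point Smoothness Takes Exponentially Many Queries: Tight Bounds and Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multi-sequence stochastic approximation (MSSA) finds stationary points at the single-sequence rate even when its fixed points are not smooth. We show that smoothness becomes indispensable once saddle points must be excluded. Let the objective on $\R^d$ have an $L$-Lipschitz gradient, and ask only for a point within constant distance of one with small gradient and curvature at least $-\gamma$. Up to factors $2^{\cO(d)}(L/\gamma)^{\cO(1)}$, the minimax sample complexity of this task is $(L/\gamma)^{d/2}$. It stays exponential for randomized algorithms with exact derivatives of all orders. The hard objectives are infinitely differentiable, their local minima are all global, and their saddle points are uniformly strict. The known polynomial guarantees for escaping saddle points therefore fail, for every algorithm, when the Lipschitz Hessian assumption is dropped. If the Hessian is $\rho$-Lipschitz, then $\rho^{\Omega(1)}$ queries are necessary already in dimension $\cO(\log^2\rho)$, with all other parameters constant. We apply these results to bilevel optimization and communication-efficient distributed learning.
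\end{abstract}

\section{Introduction}

Stochastic approximation solves equations from noisy evaluations. Its multi-sequence form (MSSA) couples a main operator $v$ with secondary operators $h_1,\dots,h_N$ through
\begin{subequations}\label{MSSA}
\begin{align}
y_n^{k+1}&=y_n^k-\beta_n^k\big(h_n(x^k,y^k_{1:n})+\psi_n^k\big),\quad n\in[N],\\
x^{k+1}&=x^k-\alpha^k\big(v(x^k,y^k_{1:N})+\xi^k\big),
\end{align}
\end{subequations}
where $x^k\in\R^d$, $\alpha^k,\beta_n^k$ are step sizes, and $\psi_n^k,\xi^k$ are noise. In optimization, substituting the fixed points of the secondary operators into $v$ gives the gradient of an objective $\Phi$. The simplest example is the momentum system
\begin{equation}\label{mom}
h_1(x,y_1)=y_1-\nabla\Phi(x),\qquad v(x,y_1)=y_1 .
\end{equation}
Its fixed point is $y_1^\ast(x)=\nabla\Phi(x)$. This fixed point is smooth, meaning that its derivative is Lipschitz, exactly when $\Phi$ has a Lipschitz Hessian.

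\textbf{Related Works.}
Shen and Chen \cite{shen} analyze single-timescale MSSA with smooth fixed points. Huang, Wu, Ma and Ling \cite{huang} remove the smoothness assumption and still bound the average of $\E\|\nabla\Phi(x^k)\|^2$ over $K$ steps by $\cO(K^{-1/2})$. Nonsmoothness can slow down two-timescale schedules \cite{sarkar}, but by \cite{huang} it does not affect the attainable rate for stationarity.

A stationary point may be a saddle point or a maximum. Under a Lipschitz Hessian, a second-order stationary point (SOSP) can be found with polynomially many exact or noisy queries \cite{np,ge,jin}. This extends to bilevel optimization \cite{bisaddle} and to compressed communication \cite{compsaddle}. Without a Lipschitz Hessian, Guan and So \cite{gs1} compute a Goldstein relaxation of an SOSP in polynomial time. There, different directions may be certified by Hessians at different nearby points. For that relaxation they also prove an $\Omega(d)$ deterministic lower bound \cite{gs2}.

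The other hardness results that we know concern different regimes. Chain constructions for SOSPs \cite{arjevani,chen} use more dimensions than queries. The PLS-completeness result of \cite{pls} uses exponentially small tolerances. The bound of \cite{du} is specific to gradient descent, and that of \cite{jlgj} assumes adversarially corrupted function values. Closest in spirit is the theorem of Kornowski and Shamir \cite{ks}: approaching a point with a small subgradient is exponentially hard for Lipschitz functions. We adopt the second-order analogue of their target.

\begin{table}[ht]
\centering
\caption{Query complexity in terms of $d$ and $\kappa=L/\gamma$. The last three rows omit factors $2^{\cO(d)}\kappa^{\cO(1)}$.}\label{tab}
\begin{tabular}{c|c|c|c|c}
\hline\hline
 & Target & Lipschitz Hessian & Model & Queries\\ \hline
\cite{huang} & stationary point & no & noisy & polynomial\\
\cite{np,ge,jin} & SOSP & yes & exact or noisy & polynomial\\
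\cite{gs1} & Goldstein SOSP & no & exact, randomized & polynomial\\ \hline
This paper & near an SOSP & no & noisy, randomized & $\kappa^{d/2}$\\
This paper & near an SOSP & no & exact, deterministic & $\kappa^{d/2}$\\
This paper & near an SOSP & no & exact, randomized & between $\kappa^{d/4}$ and $\kappa^{d/2}$\\
\hline\hline
\end{tabular}
\end{table}

The result of \cite{huang} thus raises a question: \textit{Can fixed point smoothness also be dropped when the goal is an approximate local minimum?} The answer is no, and Table \ref{tab} shows the cost.

\textbf{Our contributions.}

\noindent\textbf{C1)} Under the assumptions of \cite{huang}, we show that approaching an SOSP takes exponentially many queries, even with constant tolerances and on objectives whose local minima are all global. We give an algorithm that matches the exponent $d/2$ in the noisy model and in the deterministic model.

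\noindent\textbf{C2)} We show that the polynomial dependence of existing methods on the smoothness constant $\rho$ cannot be traded for a polynomial dependence on the dimension. In particular, no algorithm has complexity polynomial in $d$ and $\log\rho$.

\noindent\textbf{C3)} We transfer the bounds to the two applications of \cite{huang}. In bilevel optimization, dropping either one of the two high-order Lipschitz conditions of \cite{soba} already causes exponential complexity.

\noindent\textbf{Notation.} We write $[N]=\{1,\dots,N\}$, $y_{1:n}=(y_1,\dots,y_n)$ and $\osc f=\sup f-\inf f$. The Euclidean and spectral norms are $\|\cdot\|$, the least eigenvalue is $\lambda_{\min}$, and $|s|_\circ=\dist(s,\Z)$. The symbol $\tilde\cO$ hides powers of the logarithm of its argument. All proofs are in the appendices.

\section{Complexity of Escaping Saddle Points in MSSA}

The following conditions are implied by Assumptions 1--4 and 6 of \cite{huang}; see Lemmas 1 and 7 there.

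\begin{assumption}[Secondary operators]\label{a1}
Each $h_n$ is $\mu$-strongly monotone and $\ell$-Lipschitz in $y_n$. Its zero $y_n^\ast(x,y_{1:n-1})$, called the fixed point, is $\ell$-Lipschitz in each argument.
\end{assumption}

Define recursively $y_n^\diamond(x)=y_n^\ast(x,y^\diamond_{1:n-1}(x))$.

\begin{assumption}[Main operator]\label{a2}
There is a function $\Phi$ with $L$-Lipschitz gradient and $\Phi(x^0)-\inf\Phi\le\Delta$ such that
$\|v(x,y_{1:N})-\nabla\Phi(x)\|\le\ell\sum_n\|y_n-y_n^\diamond(x)\|$.
\end{assumption}

\begin{assumption}[Noise]\label{a3}
A noisy query at $(x,y_{1:N})$ returns $v+\xi$ and all $h_n+\psi_n$. Given the past, the noise has mean zero, $\E\|\psi_n\|^2\le\sigma^2+\omega\|h_n\|^2$, and $\E\|\xi\|^2\le\sigma^2+\omega(\|v\|^2+\sum_n\|h_n\|^2)$.
\end{assumption}

An algorithm may choose its queries by any adaptive measurable rule; it need not follow \eqref{MSSA}. For lower bounds we use system \eqref{mom}, which satisfies the assumptions with $\mu=1$, $\ell=\max\{1,L\}$ and $\omega=0$. A noisy query is then a noisy gradient of $\Phi$. We also consider the stronger \emph{exact query}. It returns the germ of $\Phi$ at the query point, and hence the value and all derivatives.

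\begin{definition}\label{def}
A point $z$ is an $(\epsilon,\gamma)$-SOSP if $\|\nabla\Phi(z)\|\le\epsilon$ and
\[
\Phi(z+h)\ge\Phi(z)+\langle\nabla\Phi(z),h\rangle-\tfrac\gamma2\|h\|^2-o(\|h\|^2).
\]
An \emph{$(\epsilon,\gamma,\delta)$-solution} is a point within distance $\delta$ of an $(\epsilon,\gamma)$-SOSP.
\end{definition}

For twice differentiable $\Phi$, the inequality says that $\nabla^2\Phi(z)\succeq-\gamma I$. Every point within distance $\delta$ of a local minimizer is a solution.

\begin{definition}
A function $\Phi\in C^\infty(\R^d)$ is \emph{$(L,\gamma,\delta)$-benign} if:\\
$(a)$ $\|\nabla^2\Phi\|\le L$ everywhere and $\osc\Phi\le L\delta^2$;\\
$(b)$ every $x$ with $\nabla^2\Phi(x)\succeq-\gamma I$ lies within distance $\delta$ of a global minimizer;\\
$(c)$ every such $x$ with $\nabla\Phi(x)=0$ is a global minimizer.
\end{definition}

This is a strong form of the strict saddle property of \cite{jin}. It places no bound on the third derivative.

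\subsection{Challenges in Proving a Lower Bound}

Tiny ripples can spoil the curvature at any given point. However, each ripple has a bottom where the curvature is nonnegative and the gradient is small, so ripples create solutions everywhere. Hiding a descent direction on a plateau does not help either, because the plateau itself consists of SOSPs. We need a function that looks flat and yet has a direction of uniformly negative curvature at \emph{every} point outside a hidden set.

We use a cascade. The bottoms of the finest ripples are covered by a thin network of slightly deeper valleys. These valleys have their own bottoms, which are covered by the next network, and so on up to the largest scale. Each network has exponentially small relative volume and a random position. The difficulty is that the curvatures of the many layers must not add up. Taking a minimum of the layers bounds the Hessian from above. A sup-convolution, in the manner of Lasry and Lions \cite{ll}, then bounds it from below while preserving negative curvature. Revealing the layers one at a time follows the path and chain arguments of \cite{aldous,carmon}.

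\subsection{Analysis for the Hard Instances}\label{sec:hard}

Let $0<\eta\le10^{-4}$. Fix an even $C^\infty$ probability density $b\le1$ that is supported on $[-1,1]$ and nonincreasing on $[0,1]$. Let $u$ be the smooth, even, $1$-periodic function with
\[
u(0)=u'(0)=0,\qquad u''(s)=b(s/\eta)-\eta\quad\text{for }|s|\le\tfrac12 .
\]
Number the coordinates of $\R^d$ from $0$ to $d-1$.

Fix positive integers $w$, $m$ and $T\ge w$. For $i\in[T+1]$, \emph{key} $i$ consists of a register $I_i\subseteq[d-1]$ of size $m/w$, a scale $r_i\ge1$, and an offset $a_i\in[0,1)^{I_i}$. The offsets are independent and uniform, and nothing else is random. Put
\[
U_i(z)=r_i^2\sum_{j\in I_i}u(z_j/r_i-a_{ij}),\qquad e_i=\eta^2r_i^2m/w,\qquad R=\max_ir_i,
\]
and $H_t=\{t-w+1,\dots,t\}$. A \emph{schedule} consists of the registers and scales, sets of keys $A_0=\emptyset,A_1,\dots,A_T$, and indices $0\le\pi(t)\le t-w$ for $w\le t\le T$, such that:

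\noindent\textbf{(S1)} $A_t\subseteq A_{t-1}\cup\{t\}$, and the keys in $A_t\cup\{t+1\}$ have disjoint registers.

\noindent\textbf{(S2)} For $t\ge w$, $A_t=A_{\pi(t)}\cup H_t$ and
$\Lambda_t:=\sum_{i=\pi(t)+1}^{t+1}e_i\le6m\eta^2\min_{i\in H_t}r_i^2$.

\noindent\textbf{(S3)} $\pi(T)=0$, and $r_i\ge R/2$ for $i\in H_T$. Moreover, $w=1$ or $\pi\equiv0$.

Set $D_0=0$, $D_t=D_{t-1}+2(e_t+e_{t+1})$ for $0<t<T$, and $D_T=D_{T-1}+2\Lambda_T$. Also set
\[
\nu=\frac{\eta^2}{100T},\qquad\theta_0=\frac{\eta^2}{8T},\qquad\tau=\frac{\theta_0\nu^2}2 .
\]
For $0\le t\le T$, layer $t$ is
\begin{equation}\label{layer}
\phi_t(z)=\sum_{i\in A_t}U_i(z)+\eta U_{t+1}(z)-D_t+\eta u(z_0)+(t-T)\nu\sin(2\pi z_0).
\end{equation}
The keys in $A_t$ form the steep walls of the valleys. The shallow term $\eta U_{t+1}$ leads to the next layer. The terms in $z_0$ keep two layers from meeting tangentially.

With $S(s)=\int\max\{s-s',0\}\,b(s')\,ds'$, define a smoothed running minimum and its sup-convolution by
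\begin{gather}
W_0=\phi_0,\qquad W_t=W_{t-1}-\tau S\big((W_{t-1}-\phi_t)/\tau\big),\label{smin}\\
F_t(x)=\max_z\{W_t(z)-\|z-x\|^2\}.\label{sup}
\end{gather}
Note that $W_t$ and $F_t$ depend only on $a_{1:t+1}$. Finally, let $\delta_0=R\sqrt m/100$ and
\[
Z=\{z:\ z_0\in\Z,\ U_i(z)=0\text{ for all }i\in H_T\cup\{T+1\}\}.
\]

\begin{lemma}[Landscape]\label{land}
For every schedule and all offsets, $F_T$ is $(2,\eta^2/5,\delta_0)$-benign, and its set of global minimizers is $Z$.
\end{lemma}

\begin{lemma}[Hidden layers]\label{hide}
Let $p=(10^4\eta)^m$ and fix $x$. For $w\le t\le T$ there is an event $B_t(x)$, determined by $a_{1:t}$, with $\bP(B_t(x)\mid a_{1:t-w})\le p$, outside which $F_t=F_{t-1}$ near $x$. In addition,
$\bP(\dist(x,Z)\le2\delta_0\mid a_{1:T-w})\le1/4$.
\end{lemma}

By Lemma \ref{land}, a solution must lie within $2\delta_0$ of $Z$. By Lemma \ref{hide}, a query is unlikely to see a layer before it has information about that layer's newest keys. Two schedules now give the two lower bounds.

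\subsection{Analysis Without Fixed Point Smoothness}

\begin{theorem}[Lower bound]\label{lower}
Let $d\ge3$, $0<\gamma\le10^{-9}L$, $\epsilon,\delta>0$, and
\[
M=\Big(\frac{L}{10^9\gamma}\Big)^{d/2-1}.
\]
For every algorithm of one of the following types, there is an $(L,\gamma,\delta)$-benign function on $\R^d$ on which it returns an $(\epsilon,\gamma,\delta)$-solution with probability at most $1/2$:\\
$(a)$ randomized, with at most $\sqrt{M/(8d)}$ exact queries;\\
$(b)$ deterministic, with at most $M/(4d)$ exact queries;\\
$(c)$ randomized, with at most $M/(8dk)$ gradient queries corrupted by independent $\mathcal N(0,\sigma^2I/d)$ noise, where $\sigma>0$ and $k=\lceil2\log_2(2+ML\delta/\sigma)\rceil$.
\end{theorem}

For $L=\Delta=\delta=1$ and $\gamma=10^{-10}$, the bound is $2^{\Omega(d)}$, however large $\epsilon$ is. We have not optimized the numerical constants.

The matching algorithm searches a sphere around the current point. Let $\kappa=L/\gamma$, $s=\delta/\sqrt{8\kappa}$ and $n_0=\lceil16\kappa\rceil$. Let $\mathcal U$ be a maximal $s$-separated subset of the sphere of radius $\delta$ about the origin. Starting from $x=x^0$, repeat the following round, at most $1+8\Delta/(\gamma\delta^2)$ times.
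\begin{enumerate}
\item For each $q\in\mathcal U$ and $j\in[n_0]$, freeze the main sequence at $x+jq/n_0$. Run the secondary sequences and average noisy values of $v$ to obtain a gradient estimate $g_j(q)$.
\item If some $q$ satisfies $\frac1{n_0}\sum_j\langle g_j(q),q\rangle-s\|g_{n_0}(q)\|\le-\gamma\delta^2/4$, move to $x+q-s\,g_{n_0}(q)/\|g_{n_0}(q)\|$, with $0/0=0$. Otherwise return $x$.
\end{enumerate}
Exhaustive covering is a standard device, and it appears in a related setting in \cite{jlgj}. Here a net of relative mesh $\kappa^{-1/2}$ suffices, although the Hessian may not exist.

\begin{theorem}[Upper bound]\label{upper}
Suppose Assumptions \ref{a1}--\ref{a3} hold, $0<\gamma\le L$, and $0<\delta\le\min\{1,\epsilon/\gamma\}$. With probability at least $0.9$, the algorithm returns an $(\epsilon,\gamma,\delta)$-solution using
\[
\tilde\cO\left(\Big(\frac{49L}\gamma\Big)^{d/2+1}\Big(1+\frac\Delta{\gamma\delta^2}\Big)\Big(1+\frac1{\gamma^2\delta^2}\Big)\right)
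\]
noisy queries. The hidden constant depends only on $N,\mu,\ell,L,\Delta,\omega,\sigma$ and the initial errors $\|y_n^0-y_n^\diamond(x^0)\|$. With exact gradients, the algorithm is deterministic and always succeeds.
\end{theorem}

Take $L=\Delta=\delta=\sigma=1$ and $\epsilon\ge\gamma$. Theorems \ref{lower} and \ref{upper} then give the last three rows of Table \ref{tab}. The dimensions of the secondary sequences do not enter.

\subsection{Analysis for a Large Smoothness Constant}

The instances behind Theorem \ref{lower}$(a)$ and $(b)$ use exponentially many scales. One might hope that a moderate bound on the third derivative restores efficiency. The next theorem rules this out by reusing a small number of scales, as a binary counter reuses its digits.

\begin{theorem}\label{rho}
There is an absolute constant $C$ with the following property. Let $J\ge1$ be an integer, $d=2(J+1)^2+1$, $0<\gamma\le10^{-11}L$, and $\epsilon,\delta>0$. For every randomized algorithm with at most $2^J$ exact queries, there is an $(L,\gamma,\delta)$-benign function on $\R^d$ with $\rho$-Lipschitz Hessian, $\rho=2^{CJ}L/\delta$, on which the algorithm returns an $(\epsilon,\gamma,\delta)$-solution with probability at most $1/2$.
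\end{theorem}

With $L,\Delta,\epsilon,\gamma,\delta$ constant, $\cO(\rho^2)$ exact queries suffice in every dimension \cite{np}. The complexity is therefore $\rho^{\Theta(1)}$ already in dimension $\cO(\log^2\rho)$.

\begin{remark}
A Goldstein SOSP in the sense of \cite{gs1}, with curvature tolerance $\gamma/2$ and radius $\gamma/(2\rho)$, satisfies $\nabla^2\Phi\succeq-\gamma I$. By Theorem \ref{rho}, no algorithm for that relaxation can be polynomial in the dimension and polylogarithmic in the inverse radius.
\end{remark}

\section{Application to Bilevel Optimization}

Consider minimizing $\Phi(x)=f(x,y^\ast(x))$, where $y^\ast(x)=\arg\min_yg(x,y)$. By the \emph{standard conditions} we mean the following. The maps $f$, $\nabla f$, $\nabla_yg$, $\nabla^2_{xy}g$ and $\nabla^2_{yy}g$ are Lipschitz; $g$ is uniformly strongly convex in $y$; $\Phi$ is bounded below; and the listed derivatives have unbiased estimators of bounded variance. By \cite[Lemma 5]{huang}, the operators of the algorithm SOBA \cite{soba} then satisfy Assumptions \ref{a1}--\ref{a3} with $N=2$. The analysis in \cite{soba} also requires $\nabla^2f$ and $\nabla^3g$ to be Lipschitz.

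\begin{lemma}[Verifying the standard conditions]\label{embed}
Let $\Phi$ be benign. The two problems
\begin{align*}
\text{(i)}\quad&f(x,y)=\Phi(y),&&g(x,y)=\tfrac12\|y-x\|^2,&&y\in\R^d,\\
\text{(ii)}\quad&f(x,y)=y,&&g(x,y)=\tfrac12y^2-y\Phi(x),&&y\in\R,
\end{align*}
satisfy the standard conditions and have objective $\Phi$. An exact query to $(f,g)$ can be answered by one exact query to $\Phi$. In (i), a noisy query can be answered by one noisy gradient of $\Phi$.
\end{lemma}

\begin{corollary}\label{cor1}
Under the standard conditions, the upper bound of Theorem \ref{upper} holds, with $d$ the upper-level dimension. Theorems \ref{lower} and \ref{rho} hold even when $g$ is quadratic. Their exact-query statements also hold when $f$ is linear and $y$ is a scalar.
\end{corollary}

\begin{remark}[Comparison with earlier work]
The two high-order conditions can be dropped together for stationarity \cite{huang} and for Goldstein SOSPs \cite{gs1}. By Corollary \ref{cor1}, neither can be dropped from a polynomial guarantee for true SOSPs, such as that of \cite{bisaddle}.
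\end{remark}

\section{Application to Communication-efficient Distributed Learning}

Let $N$ nodes minimize $\Phi=\frac1N\sum_nf_n$. The compressed momentum method of \cite{huang} is MSSA with $h_n=y_n-\nabla f_n(x)$ and $v=\frac1N\sum_ny_n$, where the noise in $v$ comes from compression. Suppose that the local gradients are Lipschitz and have unbiased estimators of bounded variance, and that $\Phi$ is bounded below. Suppose also that $\frac1N\sum_n\|\nabla f_n\|^2=\cO(1+\|\nabla\Phi\|^2)$ and that the compressors are unbiased with bounded relative variance. Then Assumptions \ref{a1}--\ref{a3} hold by \cite[Lemma 6]{huang}.

\begin{corollary}\label{cor2}
Under these conditions, the upper bound of Theorem \ref{upper} is attained with compressed messages from the nodes. Conversely, take the parameters of Theorem \ref{lower}, and let each node draw at most $B$ stochastic gradients per round. Every method that returns an $(\epsilon,\gamma,\delta)$-solution with probability above $1/2$ on all instances needs more than $M/(8dkNB)$ rounds. This holds even with identical nodes and no compression.
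\end{corollary}

Thus polynomially many nodes with polynomial batch sizes cannot compensate for nonsmooth fixed points.

\section{Conclusions}

Fixed point smoothness is unnecessary for stationarity, but without it the cost of approaching an approximate local minimum is exponential in the dimension. The exponent of $L/\gamma$ is $d/2$, up to an additive constant, for noisy queries and for deterministic exact queries. Two quantitative questions are left open. For randomized exact queries, our bounds place the exponent between $d/4$ and $d/2$. When $\rho$ is at most exponential in $d$, we do not know whether the exact-query bound $2^{\Omega(\sqrt d)}$ of Theorem \ref{rho} can be raised to $2^{\Omega(d)}$.

\appendices

\section{Proof of Lemma \ref{land}}\label{appA}

\emph{Step 1: the keys.} We have $|u''|\le1$, and $u''(s)=-\eta$ when $|s|_\circ\ge\eta$. On $[0,\frac12]$, the function $u'$ is concave and at most $\eta/2$. It equals $\eta(\frac12-s)$ on $[\eta,\frac12]$, so it is positive on $(0,\frac12)$. Integration gives
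\begin{equation}\label{u}
0\le u(s)\le\min\{\eta/4,\ |s|_\circ^2/2\},\qquad |s|_\circ\le\eta+8u(s)/\eta .
\end{equation}
Call $\{z:|z_j/r_i-a_{ij}|_\circ\le\eta\text{ for all }j\in I_i\}$ the \emph{well} of key $i$. Then $0\le\eta U_i\le e_i$ everywhere, and $U_i\le e_i$ in the well. Outside the well, $\partial_j^2U_i=-\eta$ for some $j\in I_i$. Note also that $e_i\ge\eta^2$ and $\Lambda_t\ge2\eta^2$.

\emph{Step 2: the layers.} The sine term in \eqref{layer} is at most $\eta^2/100$ in absolute value, and its second derivative is at most $0.4\eta^2$. Let $P_t$ be the set of $z$ with $|z_0|_\circ\le\eta$ that lie in the wells of all keys in $A_t\cup\{t+1\}$. Since these keys have disjoint registers,
\begin{equation}\label{neg}
\nabla^2\phi_t\preceq I\ \text{ everywhere},\qquad\lambda_{\min}(\nabla^2\phi_t)\le-\eta^2/2\ \text{ outside }P_t .
\end{equation}
Points of $P_{t-1}$ lie in the well of key $t$, and $D_t-D_{t-1}\ge2(e_t+e_{t+1})$. Hence (S1) gives
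\begin{equation}\label{cover}
\phi_t-\phi_{t-1}\le U_t+\eta U_{t+1}-2(e_t+e_{t+1})+\nu\le-\eta^2\quad\text{on }P_{t-1}.
\end{equation}

\emph{Step 3: the smoothed minimum.} The function $S$ vanishes for $s\le-1$, equals $s$ for $s\ge1$, and satisfies $S''=b$ and $0\le S(s)-\max\{s,0\}\le1$. Therefore
\begin{equation}\label{sand}
\min\{W_{t-1},\phi_t\}-\tau\le W_t\le\min\{W_{t-1},\phi_t\}.
\end{equation}
Since $T\tau\le\eta^2/100$, it follows that
\begin{equation}\label{range}
-D_t-\eta^2/50\le W_t\le\phi_0\le e_1+\eta^2/2 .
\end{equation}
Write $G=W_{t-1}-\phi_t$ and $\theta=S'(G/\tau)\in[0,1]$. Then
\begin{align}
\nabla W_t&=(1-\theta)\nabla W_{t-1}+\theta\nabla\phi_t,\label{grad}\\
\nabla^2W_t&=(1-\theta)\nabla^2W_{t-1}+\theta\nabla^2\phi_t-\tau^{-1}b(G/\tau)\nabla G\nabla G^\top.\label{hess}
\end{align}
In particular, $\nabla^2W_t\preceq I$. As $b$ is even and nondecreasing on $[-1,0]$, we also have $b(G/\tau)\ge\min\{\theta,1-\theta\}$.

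We claim that for every $t$ and $z$, at least one of the following holds:
\begin{itemize}
\item[(A)] $\lambda_{\min}(\nabla^2W_t(z))\le-\eta^2/2+2t\theta_0$;
\item[(B)] $z\in P_t$ and $W_t(z)\ge\phi_t(z)-2\tau$.
\end{itemize}
If $|z_0|_\circ>\eta$, every layer has $\partial_0^2\phi_t\le-\eta^2/2$, and \eqref{hess} gives (A). So let $|z_0|_\circ\le\eta$ and use induction on $t$. For $t=0$ the claim follows from \eqref{neg}. For $t\ge1$ there are three cases.

(i) Suppose $\theta\le\theta_0$. If (B) held for $t-1$, then \eqref{cover} would give $G\ge\eta^2-2\tau\ge\tau$, and so $\theta=1$. Thus (A) holds for $t-1$. Testing \eqref{hess} on the corresponding eigenvector raises the bound by at most $2\theta_0$, which gives (A).

(ii) Suppose $\theta\ge1-\theta_0$. If $z\notin P_t$, then \eqref{neg} and \eqref{hess} give (A) in the same way. If $z\in P_t$, then $\theta>0$ implies $G>-\tau$, and \eqref{sand} gives (B).

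(iii) Suppose $\theta_0<\theta<1-\theta_0$. By \eqref{grad}, $\partial_0W_{t-1}$ is a convex combination of the $\partial_0\phi_{t'}$ with $t'<t$. For each such $t'$,
\[
\partial_0\phi_t-\partial_0\phi_{t'}=2\pi(t-t')\nu\cos(2\pi z_0)\ge\nu .
\]
Hence $|\partial_0G|\ge\nu$, and $\partial_0^2W_t\le1-\theta_0\nu^2/\tau=-1$. This gives (A) and proves the claim.

Taking $t=T$, we obtain
\begin{equation}\label{negT}
\lambda_{\min}(\nabla^2W_T)\le-\eta^2/4\quad\text{outside }P_T .
\end{equation}

\emph{Step 4: the last layer.} On $P_T$ we have $\phi_T\le\Lambda_T+\eta^2/4-D_T\le-D_{T-1}-\eta^2$. By \eqref{range}, $W_T=\phi_T$ in a neighborhood of $P_T$. The last layer has no sine term. Hence $\phi_T\ge-D_T$ with equality on $Z$, and the critical points of $\phi_T$ in $P_T$ are exactly the points of $Z$. Wherever $W_T\ne\phi_T$, we have $G<\tau$, and so $W_T\ge W_{T-1}-2\tau>-D_T$. Thus $\min W_T=-D_T$. At most $3m$ coordinates enter $\phi_T$, and $|u'(s)|\le|s|_\circ$. Therefore
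\begin{equation}\label{close}
\|\nabla W_T(z)\|\le\dist(z,Z)\le\eta R\sqrt{3m}\quad\text{for }z\in P_T .
\end{equation}

\emph{Step 5: the sup-convolution.} The objective in \eqref{sup} is $1$-strongly concave. Its unique maximizer $z=z^t(x)$ is characterized by $x=z-\frac12\nabla W_t(z)$. The Jacobian of the right-hand side is at least $\frac12I$, so $z^t$ is $C^\infty$ and $2$-Lipschitz. Differentiation gives
\begin{equation}\label{env}
\nabla F_t(x)=2(z-x)=\nabla W_t(z),\qquad\nabla^2F_t(x)=4\big(2I-\nabla^2W_t(z)\big)^{-1}-2I .
\end{equation}
An eigenvalue $\lambda\le1$ of $\nabla^2W_t(z)$ becomes $2\lambda/(2-\lambda)\in(-2,2]$. So $\|\nabla^2F_T\|\le2$. Since $D_T\le6\Lambda_T$, \eqref{range} and (S2) give
\[
\osc F_T\le\osc W_T\le8\Lambda_T\le48m\eta^2R^2\le2\delta_0^2 .
\]
We have $F_T\ge W_T\ge-D_T$. For $x\in Z$ we have $z^T(x)=x$, so every point of $Z$ is a global minimizer of $F_T$.

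Finally, suppose $\nabla^2F_T(x)\succeq-\frac{\eta^2}5I$. An eigenvalue $\lambda\le-\eta^2/4$ would become smaller than $-\eta^2/5$, so $z=z^T(x)\in P_T$ by \eqref{negT}. Then \eqref{close} gives $\dist(x,Z)\le\frac32\eta R\sqrt{3m}\le\delta_0$. If also $\nabla F_T(x)=0$, then $x=z$ is a critical point of $\phi_T$ in $P_T$, and so $x\in Z$. In particular, every global minimizer lies in $Z$. \qed

\section{Proof of Lemma \ref{hide}}

Put $U=\sum_{i\in H_t}U_i$ and $z=z^{t-1}(x)$. Define $B_t(x)=\{U(z)<8\Lambda_t\}$, which is determined by $a_{1:t}$.

\emph{Outside $B_t(x)$ the layer is invisible.} We have $W_{t-1}\le\phi_{\pi(t)}$, $\eta U_{\pi(t)+1}\le\Lambda_t$ and $D_t-D_{\pi(t)}\le6\Lambda_t$. By (S2),
\[
\phi_t-W_{t-1}\ge\phi_t-\phi_{\pi(t)}\ge U-7\Lambda_t-\eta^2/100 .
\]
Outside $B_t(x)$, this exceeds $\tau$ at $z$. By continuity, $W_t=W_{t-1}$ at $z^{t-1}(x')$ for all $x'$ near $x$. Since $W_t\le W_{t-1}$ everywhere, $F_t(x')=F_{t-1}(x')$.

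\emph{Removing the dependence of $z$ on the newest keys.} There is a point $\hat z$, determined by $x$ and $a_{1:t-w}$, such that
\begin{equation}\label{test}
\|z-\hat z\|^2\le8\Lambda_t .
\end{equation}
If $\pi\equiv0$, take $\hat z=x$. Comparing $z$ with $x$ in \eqref{sup} and using \eqref{range} gives $\|z-x\|^2\le\osc W_{t-1}\le8\Lambda_t$.

Otherwise $w=1$. Define $\hat W$ like $W_{t-1}$, but delete the term $\eta U_t$ from $\phi_{t-1}$. Then $\hat W$ depends only on $a_{1:t-1}$, and $\nabla^2\hat W\preceq I$. The operation \eqref{smin} is nondecreasing and $1$-Lipschitz in each argument, so $0\le W_{t-1}-\hat W\le e_t$. Let $\hat z$ maximize $\hat W-\|\cdot-x\|^2$. It maximizes $W_{t-1}-\|\cdot-x\|^2$ up to an error $e_t$. Strong concavity gives $\|z-\hat z\|^2\le2e_t$, which proves \eqref{test}.

\emph{The probability of $B_t(x)$.} Since $U\ge0$ and $\nabla^2U\preceq I$, we have $\|\nabla U\|^2\le2U$. On $B_t(x)$ it follows that
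\[
U(\hat z)\le2U(z)+\|z-\hat z\|^2\le24\Lambda_t\le144\,m\eta^2\min_{i\in H_t}r_i^2 .
\]
Given $a_{1:t-w}$, the $m$ numbers $s_{ij}=\hat z_j/r_i-a_{ij}$ with $i\in H_t$, $j\in I_i$ are independent and uniform modulo $1$. The last display gives $\sum u(s_{ij})\le144m\eta^2$, and then \eqref{u} gives $\sum|s_{ij}|_\circ\le1153m\eta$. The probability of this is at most the volume of an $\ell_1$ ball, which is
\[
(2306m\eta)^m/m!\le(2306\,\mathrm e\,\eta)^m\le p .
\]

\emph{The distance to $Z$.} For $i\in H_T$ and $j\in I_i$, the event $|x_j/r_i-a_{ij}|_\circ<1/16$ has conditional probability $1/8$. By Markov's inequality, with probability at least $3/4$ it occurs for fewer than half of the $m$ coordinates. In that case (S3) gives $\dist(x,Z)\ge\sqrt{m/2}\cdot R/32>2\delta_0$. \qed

\section{Auxiliary Lemma}

\begin{lemma}\label{aux}
Let $T\ge(Q+1)w$. Run an algorithm with $Q$ exact queries on $F_T$, and call its output \emph{close} if it lies within $2\delta_0$ of $Z$.\\
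$(a)$ The output is close with probability at most $1/4+QTp$.\\
$(b)$ If the algorithm is deterministic and $Qp\le1/(4w)$, then for some offsets the output is not close.
\end{lemma}

\begin{proof}
Fix the random seed of the algorithm. Consider a simulated run in which the $q$th query $x^q$ is answered with the germ of $F_{qw-1}$. Then $x^q$ depends only on $a_{1:(q-1)w}$. The output depends only on $a_{1:Qw}$, and $Qw\le T-w$. For $w\le t\le T$, let $E_t$ be the union of the events $B_t(x^q)$ over $q\le\min\{Q,t/w\}$. By Lemma \ref{hide}, $E_t$ is determined by $a_{1:t}$, and
\[
\bP(E_t\mid a_{1:t-w})\le Qp,\qquad\bP(\text{simulated output is close}\mid a_{1:T-w})\le1/4 .
\]
If no $E_t$ occurs, then $F_T=F_{qw-1}$ near $x^q$ for every $q$, so the simulated run is the real run. A union bound proves $(a)$.

For $(b)$, let $\gamma_t$ be the probability that no $E_{t'}$ with $t'\le t$ occurs, so that $\gamma_t=1$ for $t<w$. We show by induction that $\gamma_t\ge(1-\frac1{2w})\gamma_{t-1}$. The earlier instances of this inequality give $\gamma_{t-w}\le2\gamma_{t-1}$. Hence
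\[
\gamma_{t-1}-\gamma_t\le Qp\,\gamma_{t-w}\le\gamma_{t-1}/(2w),
\]
which completes the induction. Thus $\gamma_T\ge\gamma_{T-w}/2>0$. With probability at least $\gamma_T-\gamma_{T-w}/4>0$, the two runs agree and the output is not close.
\end{proof}

\section{Proof of Theorem \ref{lower}}

Take $\eta=\sqrt{10\gamma/L}$ and $w=m=d-2$, so that $p=1/M$. Give key $i$ the single coordinate in $[m+1]$ that is congruent to $i$ modulo $m+1$. Set
\[
r_i^2=2^{(i-1)/m},\qquad A_t=\{i\ge1:\ t-m<i\le t\},\qquad\pi\equiv0 .
\]
Conditions (S1) and (S3) are immediate. Since $1-2^{-1/m}\ge1/(2m)$,
\[
\sum_{i\le t+1}r_i^2\le2m\,r_{t+1}^2=4m\,r_{t-m+1}^2,
\]
which gives (S2). Define
\begin{equation}\label{scale}
\Phi(x)=\tfrac L2c^2F_T(x/c),\qquad c=\delta/\delta_0 .
\end{equation}
By Lemma \ref{land}, $\Phi$ is $(L,\gamma,\delta)$-benign, and every solution $x$ satisfies $\dist(x/c,Z)\le2\delta_0$. Let $Q$ be the number of queries. In the randomized cases it suffices to bound the success probability on average over the offsets.

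$(a)$ Take $T=(Q+1)m$. Then $QTp\le2Q^2d/M\le1/4$, and Lemma \ref{aux}$(a)$ applies.

$(b)$ Take the same $T$. Then $Qp\le1/(4w)$, and Lemma \ref{aux}$(b)$ applies.

$(c)$ Take $T=km$, so that $R=2^{k/2}\ge ML\delta/\sigma$. By \eqref{env}, (S2), and \eqref{test} with $t=m$ and $\hat z=x$, we have $\|\nabla F_{m-1}\|^2\le32\Lambda_m\le192m\eta^2$ everywhere. Hence, if none of the events $B_t(x/c)$ with $m\le t\le T$ occurs,
\[
\|\nabla\Phi(x)\|=\tfrac{Lc}2\|\nabla F_{m-1}(x/c)\|\le700\,\eta L\delta/R\le\sigma/M .
\]
The answer at such a point is within total variation distance $\sqrt d/M$ of pure noise.

Consider the run in which all answers are pure noise. Its queries and output are independent of the offsets. For fixed offsets, couple the real run to it one answer at a time, using a maximal coupling as long as the two agree. Averaging over the offsets and using Lemma \ref{hide}, the runs differ with probability at most
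\[
QTp+Q\sqrt d/M\le1/8+1/8 .
\]
The output $x$ of the pure noise run satisfies $\dist(x/c,Z)\le2\delta_0$ with probability at most $1/4$. So the real run succeeds with probability at most $1/2$. \qed

\section{Proof of Theorem \ref{upper}}

\emph{Correctness.} Suppose that all gradient estimates have error at most $\zeta=\gamma\delta/64$. For $q\in\mathcal U$ and $\|h\|\le s$, the Lipschitz continuity of $\nabla\Phi$ gives
\[
\Big|\Phi(x+q+h)-\Phi(x)-\frac1{n_0}\sum_j\langle g_j(q),q\rangle-\langle g_{n_0}(q),h\rangle\Big|
\le\frac{L\delta^2}{2n_0}+\zeta(\delta+s)+\frac{Ls^2}2\le\frac{\gamma\delta^2}8 .
\]
Each move therefore lowers $\Phi$ by at least $\gamma\delta^2/8$, and the algorithm returns within the allowed number of rounds.

Every point at distance $\delta$ from $x$ has the form $x+q+h$ above. When the algorithm returns $x$, we thus have $\Phi>\Phi(x)-\frac38\gamma\delta^2$ on this sphere. Hence $\Phi+\frac\gamma2\|\cdot-x\|^2$ attains its minimum over the closed ball at an interior point $z$. There $\nabla\Phi(z)=\gamma(x-z)$, whose norm is at most $\gamma\delta\le\epsilon$. Expanding the quadratic term shows that the inequality in Definition \ref{def} holds for small $h$, with no remainder. So $x$ is a solution.

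\emph{Number of estimates.} A volume comparison gives $|\mathcal U|\le(1+2\delta/s)^d\le(49\kappa)^{d/2}$. The total number of estimates is at most $n_1=n_0(49\kappa)^{d/2}(1+8\Delta/(\gamma\delta^2))$.

\emph{Cost of one estimate.} Fix a point $x$. For $n=1,\dots,N$ in turn, freeze $y_{1:n-1}$ and run the $n$th secondary sequence from $y_n^0$ with a constant step size $\beta\le\mu/((1+\omega)\ell^2)$. Expanding the square and using Assumptions \ref{a1} and \ref{a3},
\[
\E\|y_n^k-y_n^\ast\|^2\le(1-\mu\beta)^k\,\E\|y_n^0-y_n^\ast\|^2+\beta\sigma^2/\mu .
\]
Also $\|y_n-y_n^\diamond(x)\|\le\|y_n-y_n^\ast\|+\ell\sum_{i<n}\|y_i-y_i^\diamond(x)\|$. The initial errors are $\cO(1+\|x-x^0\|)$, and each round moves by at most $2\delta$. With $\beta$ a small multiple of $\min\{1,\zeta^2\}$, therefore, $\cO(1+\zeta^{-2})$ steps times a logarithmic factor make $\E\|v(x,y_{1:N})-\nabla\Phi(x)\|^2\le\zeta^2/72$.

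As long as the earlier estimates were accurate, $\|\nabla\Phi(x)\|\le\sqrt{2L\Delta}+L\delta$. The noise $\xi$ then has second moment $\cO(1)$. Averaging $\cO(1+\zeta^{-2})$ noisy values of $v$ gives mean square error at most $\zeta^2/36$. So the error is at most $\zeta/3$ with conditional probability at least $3/4$.

Repeat this $\cO(\log n_1)$ times, and keep a result that lies within $2\zeta/3$ of more than half of the results. By Azuma's inequality, with probability at least $1-1/(10n_1)$ more than half of the results have error at most $\zeta/3$. In that case such a result exists, and its error is at most $\zeta$. A union bound over the $n_1$ estimates completes the proof. \qed

\section{Proof of Theorem \ref{rho}}

\emph{The schedule.} Define ordered trees $\cT_0,\cT_1,\dots$ as follows. The root of $\cT_j$ has rank $j$. Its children are, in order, the roots of copies of $\cT_0,\dots,\cT_{j-1}$, followed by one leaf of rank $j$. By induction, $\cT_j$ has $2^{j+1}$ nodes and height $j+1$, and the sum of $4^{\mathrm{rank}}$ over its nodes is at most
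\[
2\cdot4^j+\sum_{i<j}3\cdot4^i\le3\cdot4^j .
\]

Number the nodes of $\cT_J$ in depth-first preorder as $0,\dots,T$, where $T=2^{J+1}-1$. Treat $T+1$ as one further child of the root, with rank $J$. Take $w=1$, $m=J+1$ and $\eta=10^{-5}$. Split $[d-1]$ into $2(J+1)$ registers of size $m$, two for each depth $1,\dots,J+1$. The children of each node alternate between the two registers of their depth. A node $t\ge1$ of rank $j$ gets the scale $r_t=2^j$. Let $\pi(t)$ be the parent of $t$, and let $A_t$ consist of $t$ and its ancestors other than the root.

Node $t+1$ is either the first child of $t$ or the next sibling of a node in $A_t$. In both cases $A_{t+1}\subseteq A_t\cup\{t+1\}$, and the register of $t+1$ is not used in $A_t$. This is (S1).

Let $t$ have rank $j$. The nodes strictly between $\pi(t)$ and $t$ form copies of $\cT_0,\dots,\cT_{j-1}$, so their values $r_i^2$ sum to at most $4^j$. Moreover, node $t+1$ has rank at most $j+1$. Indeed, if $t$ is not a leaf, then $t+1$ is its first child and has rank $0$. If $t$ is a leaf, then its parent has rank $j$. In that case $t+1$ is the next sibling of the parent and has rank $j+1$, unless $t=T$, when it has rank $j$. Hence
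\[
\Lambda_t\le m\eta^2(4^j+4^j+4^{j+1})=6m\eta^2r_t^2,
\]
which is (S2). Node $T$ is a child of the root and has rank $J$, so (S3) holds.

\emph{The query bound.} Define $\Phi$ by \eqref{scale}. It is $(L,10^{-11}L,\delta)$-benign, and hence $(L,\gamma,\delta)$-benign. For $Q=2^J$ we have $T\ge Q+1$ and $QTp\le2^{2J+1}10^{-J-1}\le1/4$. By Lemma \ref{aux}$(a)$, the success probability is at most $1/2$ for some offsets.

\emph{The third derivative.} The quantities $T$, $R$, $d$, $1/\tau$, and the first three derivatives of all layers are bounded by $2^{\cO(J)}$, uniformly in the offsets. By \eqref{grad}, so is $\nabla W_t$. In \eqref{hess}, each step takes a convex combination and adds a term of size $2^{\cO(J)}$. After $T$ steps, $\|\nabla^2W_t\|\le2^{\cO(J)}$. Differentiating once more gives
\[
\|\nabla^3W_t\|\le\max\{\|\nabla^3W_{t-1}\|,\|\nabla^3\phi_t\|\}+3\tau^{-1}\|\nabla^2G\|\|\nabla G\|+\tau^{-2}\|b'\|_\infty\|\nabla G\|^3 .
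\]
Thus $\|\nabla^3W_T\|\le2^{\cO(J)}$. In \eqref{env}, the inverse has norm at most $1$ and $z^T$ is $2$-Lipschitz. So $\nabla^2F_T$ is Lipschitz with constant $8\sup\|\nabla^3W_T\|$. The rescaling \eqref{scale} multiplies this constant by $L\delta_0/(2\delta)$, which gives $\rho\le2^{CJ}L/\delta$. \qed

\section{Proof of Lemma \ref{embed} and the Corollaries}

A benign function is Lipschitz, because $\|\nabla\Phi\|^2\le2L\osc\Phi$. In problem (i), $g$ is quadratic and $1$-strongly convex in $y$, and $y^\ast(x)=x$. In problem (ii), $\nabla_yg=y-\Phi(x)$, $\nabla^2_{xy}g=-\nabla\Phi(x)$ and $\nabla^2_{yy}g=1$ are Lipschitz, and $y^\ast(x)=\Phi(x)$. In both problems $f$ and $\nabla f$ are Lipschitz and $f(x,y^\ast(x))=\Phi(x)$. The germ of $(f,g)$ at $(x,y)$ is determined by the germ of $\Phi$ at $y$ in (i), and at $x$ in (ii). The only unknown quantity among the listed derivatives in (i) is $\nabla_yf=\nabla\Phi(y)$. This proves Lemma \ref{embed}. Corollary \ref{cor1} follows from it and Theorems \ref{lower}--\ref{rho}.

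For Corollary \ref{cor2}, the algorithm of Theorem \ref{upper} updates each $y_n$ locally, and the server uses only noisy values of $v$. These are averages of compressed messages. For the converse, give every node the function $\Phi$ and the noise of Theorem \ref{lower}$(c)$. Each round then makes at most $NB$ noisy gradient queries. \qed

\end{document}
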